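\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\langle M \rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{Comparison of Polynomial Path-Complete Lyapunov Functions\\ via Linear Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
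\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for one strongly connected path-complete graph to be at least as conservative as another, for a fixed polynomial template and linear switching systems of arbitrary dimension. For positive definite forms of any fixed even degree at least four, and invertible matrices, we prove that two graphs are ordered if and only if the functions of the second can be built from those of the first by sums, differences, and compositions with the dynamics and their inverses. If the first graph is \emph{unambiguous}, as are all deterministic and co-deterministic graphs, differences are not needed. The characterization then also covers sum-of-squares programs with invertible matrices, and quadratic functions with arbitrary matrices. In all these cases the order does not depend on the degree, and one linear program decides it in polynomial time. Two examples show that, without unambiguity, differences can be necessary and the quadratic order differs from the order in higher degrees.
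\end{abstract}

\section{Introduction}

Lyapunov methods are the main computational tool for the stability analysis of \emph{discrete-time linear switching systems}
\begin{equation}\label{eq:system}
x(t+1)~=~A_{\sigma(t)}\,x(t),
\end{equation}
where $x(t)\in\R^n$ and an arbitrary signal $\sigma$ selects at each step one matrix of the tuple $\cA=(A_1,\dots,A_M)$. In the \emph{path-complete} framework of Ahmadi, Jungers, Parrilo and Roozbehani \cite{AJPR}, a labeled graph prescribes inequalities between several functions, and these functions are sought in a \emph{template}. The usual templates are quadratic forms and polynomials of higher degree \cite{PaJa}. Each choice yields an upper bound on the joint spectral radius (JSR) of $\cA$. The question of how to compare graphs systematically was raised in \cite[Section 7]{AJPR}.

The known answers are of two kinds. The first are sufficient conditions. Philippe, Athanasopoulos, Angeli and Jungers \cite{PAAJ} test by linear programming whether a solution for one graph can be turned into a solution for another by conic combinations. They note that a bounded number of compositions with the dynamics and their inverses can be added to the test. Debauche, Della Rossa and Jungers \cite{DDJ}, whose work is our starting point, organize such constructions into \emph{lifts}, each valid under a closure property of the template. They single out the quadratic template as the next case to understand.

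The answers of the second kind are exact, but they concern a whole class of templates at once. Simulation of graphs characterizes the orderings that hold for all templates \cite{PJ}. The min, max and sum lifts characterize those that hold for all templates closed under the corresponding operation \cite{DDJ22,DDJ23}. These theorems do not say whether a failed test reflects a counterexample in the template and the class of systems that one actually uses. Indeed, Jongeneel and Jungers \cite{JJ} show that the sum lift misses orderings that hold for quadratic functions and invertible matrices. They also refute a conjectured characterization by the composition lift.

In this paper we obtain exact conditions for fixed polynomial templates and linear dynamics. We merge the sum and composition lifts of \cite{DDJ} into a \emph{conic lift} $\cG^+$, and we introduce a larger \emph{signed lift} $\cG^\pm$, in which Lyapunov functions may also be subtracted. Let $\cG$ and $\cH$ be path-complete, with $\cH$ strongly connected. We ask whether $\cH$ is at least as good as $\cG$ in every dimension.
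\begin{itemize}
\item For forms of a fixed degree $2k\geq4$ and invertible matrices, this holds if and only if $\cG^\pm$ simulates $\cH$ (Theorem~\ref{thm:high}).
\item If $\cG$ is unambiguous, it holds if and only if $\cG^+$ simulates $\cH$. This is true in every even degree and for sum-of-squares (SOS) programs, with invertible matrices, and for quadratic functions with arbitrary matrices (Theorem~\ref{thm:unamb}).
\item Both conditions can be checked in polynomial time, although no bound is imposed on the number of terms or of compositions (Proposition~\ref{prop:LP}).
\end{itemize}
To our knowledge, only sufficient conditions and special cases were available for these orders. The main work lies in necessity: when no simulation exists, we construct matrices on which $\cG$ is strictly better than $\cH$.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lifts} defines the lifts, states the two theorems and proves sufficiency. Necessity is proved in Section~\ref{sec:complete}. Section~\ref{sec:examples} shows by two examples that neither the restriction on the degree in Theorem~\ref{thm:high} nor unambiguity in Theorem~\ref{thm:unamb} can be dropped. Two facts from convex duality are proved in Appendix~\ref{sec:app}.

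\medskip
\noindent{\bf Notation:} We write $\M:=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm, and $\be_j$ for the canonical basis vectors. A \emph{form} is a real homogeneous polynomial, and inequalities between forms are pointwise. Intervals of times consist of integers.

\section{Preliminaries}\label{sec:prelim}

A graph $\cG=(S,E)$ on $\M$ has a finite set of nodes $S$ and labeled edges $E\subseteq S\times S\times\M$. It is \emph{path-complete} if every finite word on $\M$ labels a path. Functions $(V_s)_{s\in S}$ are \emph{admissible} for $\cG$ and $\cA$ if they are positive definite and $V_a\geq V_b\circ A_i$ for all $(a,b,i)\in E$. For $k\geq1$, the JSR bound given by $\cG$ in degree $2k$ is
\[
\rho_{2k}(\cG,\cA):=\inf\{r>0 \mid \text{some forms of degree $2k$ are admissible for $\cG$ and $\cA/r$}\}.
\]
Requiring in addition that all $V_s$ and all $r^{2k}V_a-V_b\circ A_i$ be sums of squares defines $\rho^{\sos}_{2k}(\cG,\cA)\geq\rho_{2k}(\cG,\cA)$.

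\begin{assum}\label{as:main}
Throughout, $M\geq2$, the graphs $\cG=(S,E)$ and $\cH=(S',E')$ are path-complete on $\M$, and $\cH$ is strongly connected.
\end{assum}

The next definition specializes the order of \cite{DDJ} to our templates.

\begin{defn}[Order in degree $2k$]
We write $\cG\leq_{2k}\cH$ if, in every dimension and for every tuple $\cA$ of invertible matrices, the existence of admissible forms of degree $2k$ for $\cG$ implies their existence for $\cH$.
\end{defn}

\begin{defn}[Unambiguous graph]
A graph is \emph{unambiguous} if two paths with the same first node, the same last node and the same label are equal.
\end{defn}

A graph is unambiguous if it is deterministic (at most one edge of each label leaves each node) or co-deterministic (at most one enters). The class therefore contains the primal and dual De Bruijn graphs, and every complete or co-complete graph without redundant edges. It also contains the graphs that encode a common Lyapunov function for the products of a given length, and the graphs $\cG_0,\dots,\cG_6$ of \cite{DDJ}.

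A bi-infinite path $\xi$ is at the node $\xi_t$ at \emph{time} $t$. It reads the label $\ell_\xi(t)$ during \emph{step} $t$, which leads from time $t$ to time $t+1$. We say that $\xi$ is a path \emph{through} $\xi_0$. The \emph{agreement interval} of two paths around a time $n$ is the largest interval $J\ni n$ such that their labels coincide at every step $t$ with $t,t+1\in J$.

\begin{defn}[Forced interval]
For $h\in S'$, the \emph{forced interval} $I_h=[-\delta_h^-,\delta_h^+]$ is the intersection of the agreement intervals around $0$ of all pairs of paths of $\cH$ through $h$.
\end{defn}

In words, the node $h$ determines the last $\delta_h^-$ labels and the next $\delta^+_h$ labels.

\begin{lem}\label{lem:forced}
We have $\delta_h^\pm\leq|S'|^2$, and $\delta_h^+\leq\delta_{h'}^++1$ for every $(h,h',i)\in E'$. The number of labels of the paths of length $n$ that leave a given node of $\cH$ tends to infinity with $n$. The same holds for the paths that enter it.
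\end{lem}

\begin{proof}
If all infinite paths from $h$ had the same label sequence, this sequence would be periodic, because $h$ lies on a cycle. By Assumption~\ref{as:main} it would also contain every word, which is impossible. So two paths from $h$ of equal length have different labels. A shortest such pair does not visit a pair of nodes twice before its last step, and thus $\delta_h^+\leq|S'|^2$. Extend the two paths to closed paths $p,q$ at $h$. None of the labels of the paths $p^jq$, $j\geq0$, is a prefix of another, which gives the growth. The statements about the past are symmetric. Finally, any path from $h'$ can be preceded by the edge $(h,h',i)$, whence $\delta_{h'}^+\geq\delta_h^+-1$.
\end{proof}

\section{Linear Lifts}\label{sec:lifts}

Let $\F$ be the free group on $\M$, with identity $\varepsilon$. We view it as a tree with edges $(g,gi)$, for $g\in\F$ and $i\in\M$. A bi-infinite path $\xi$ traces a line in this tree, given by $g_\xi(0)=\varepsilon$ and $g_\xi(t+1)=g_\xi(t)\ell_\xi(t)$. For $t\in I_h$, the element $g_\xi(t)$ is the same for all paths $\xi$ through $h$, and we call it $g_h(t)$. The lines of all these paths intersect exactly in $g_h(I_h)$.

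A \emph{combination} is a finite formal sum $c=\sum c(g,s)\,[g,s]$ over $\F\times S$, with real coefficients. Its \emph{mass} is the sum of its coefficients. The group acts by $g'[g,s]:=[g'g,s]$. We write $c\succeq c'$ if there is a finitely supported $y:\F\times E\to\R_{\geq0}$ such that
\begin{equation}\label{eq:boundary}
c-c'~=~\partial y~:=~\sum_{g\in\F}\ \sum_{e=(a,b,i)\in E}y(g,e)\,\big([g,a]-[gi,b]\big).
\end{equation}
This relation is transitive, is invariant under $\F$, and preserves mass.

The symbol $[g,s]$ stands for a composition. For invertible matrices, extend $i\mapsto A_i$ to $\F$ by $A_{gg'}=A_{g'}A_g$, and put $c[V]:=\sum c(g,s)\,V_s\circ A_g$. Then $(ic)[V]=c[V]\circ A_i$. If $V$ is admissible for $\cG$, then $c\succeq c'$ implies $c[V]\geq c'[V]$.

\begin{defn}[Signed and conic lifts]
The \emph{signed lift} $\cG^\pm$ is the infinite graph whose nodes are the combinations of positive mass, with an edge $(c,c',i)$ whenever $c\succeq ic'$. The \emph{conic lift} $\cG^+$ is the subgraph induced by the combinations with nonnegative coefficients. Either lift \emph{simulates} $\cH$ if it has nodes $(c_h)_{h\in S'}$ such that
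\begin{equation}\label{eq:sim}
c_h~\succeq~i\,c_{h'}\qquad\text{for all }(h,h',i)\in E'.
\end{equation}
\end{defn}

The conic lift contains the $T$-sum lifts and the forward and backward composition lifts of \cite{DDJ}. It also chains inequalities and mixes compositions of different depths, as the counterexample of \cite{JJ} requires. We can now state the main results.

\begin{thm}[Degree at least four]\label{thm:high}
Under Assumption~\ref{as:main}, let $k\geq2$. The following statements are equivalent.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $\cG^\pm$ simulates $\cH$.
\item $\cG\leq_{2k}\cH$.
\item $\rho_{2k}(\cH,\cA)\leq\rho_{2k}(\cG,\cA)$ for all tuples $\cA$ of invertible matrices, of any dimension.
\end{enumerate}
\end{thm}

\begin{thm}[Unambiguous graphs]\label{thm:unamb}
Under Assumption~\ref{as:main}, let $\cG$ be unambiguous and $k\geq1$. The following statements, in which the dimension is arbitrary, are equivalent.
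\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $\cG^+$ simulates $\cH$.
\item $\cG\leq_{2k}\cH$.
\item $\rho_{2k}(\cH,\cA)\leq\rho_{2k}(\cG,\cA)$ for all tuples $\cA$ of invertible matrices.
\item $\rho^{\sos}_{2k}(\cH,\cA)\leq\rho^{\sos}_{2k}(\cG,\cA)$ for all tuples $\cA$ of invertible matrices.
\item $\rho_{2}(\cH,\cA)\leq\rho_{2}(\cG,\cA)$ for all tuples $\cA$ of matrices, invertible or not.
\end{enumerate}
\end{thm}

We first show that simulations are local. The tool is the following \emph{cut identity}, which is read off from \eqref{eq:boundary}. If $c-c'=\partial y$, then for every tree edge $(g,gi)$,
\begin{equation}\label{eq:cut}
\sum_{e\text{ labeled }i}y(g,e)~=~\text{the mass of the part of $c-c'$ on the $g$-side of this edge.}
\end{equation}
In particular, $y$ vanishes over a tree edge if $c$ and $c'$ are supported on the same side of it.

\begin{lem}[Locality]\label{lem:local}
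Let $(c_h)$ be a simulation of $\cH$ by $\cG^\pm$. Then $c_h$ is supported on $g_h(I_h)\times S$, and $c_h\succeq c$ for some nonzero combination $c$ with nonnegative coefficients.
\end{lem}

\begin{proof}
Choose $r$ such that all the $c_h$ are supported within distance $r$ of $\varepsilon$. Let $\xi$ be a path through $h$, let $n=2r+1$, and put $c^\pm:=g_\xi(\pm n)\,c_{\xi_{\pm n}}$. By \eqref{eq:sim}, $c^--c_h=\partial y^-$ and $c_h-c^+=\partial y^+$ with $y^\pm\geq0$.

Let $g$ be within distance $r$ of $\varepsilon$ and off the line of $\xi$. Every tree edge at $g$ has both $c^-$ and $c^+$ on the side that contains the line, since they are supported within distance $r$ of $g_\xi(\pm n)$. By \eqref{eq:cut} applied to $c^--c^+=\partial(y^-+y^+)$, both $y^-$ and $y^+$ vanish over these edges. Hence $c_h(g,\cdot)=c^+(g,\cdot)=0$. As $\xi$ is arbitrary, the first claim follows.

The tree edge from $g_\xi(r)$ to $g_\xi(r+1)$ separates $c_h$ from $c^+$. Restrict $c_h-c^+=\partial y^+$ to the side of $c_h$. This gives $c_h\succeq\sum_e y^+(g_\xi(r),e)\,[g_\xi(r),a]$, where $e=(a,b,\ell_\xi(r))$ runs over the edges with that label. The right-hand side has the mass of $c_h$, so it is nonzero.
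\end{proof}

\begin{prop}[Validity]\label{prop:valid}
If $\cG^\pm$ simulates $\cH$, then $\cG\leq_{2k}\cH$ for every $k\geq1$. In both theorems, (1) implies all the other statements, and (2) implies (3).
\end{prop}

\begin{proof}
Let $V$ be admissible for $\cG$, and put $W_h:=c_h[V]$. Then $W_h\geq W_{h'}\circ A_i$ by \eqref{eq:sim}. Moreover $W_h$ is positive definite, because $W_h\geq c[V]$ with $c$ as in Lemma~\ref{lem:local}. This proves (2), and (3) follows from (2) by scaling the matrices.

By \eqref{eq:boundary}, $W_h-W_{h'}\circ A_i$ is a conic combination of the forms $(V_a-V_b\circ A_j)\circ A_g$. For a simulation by $\cG^+$, the form $W_h$ is also a conic combination of the $V_s\circ A_g$. So SOS certificates are preserved, which gives (4). Finally, invertible tuples are dense and $\rho_2$ is continuous (Lemma~\ref{lem:cont}), which gives (5).
\end{proof}

\begin{prop}[Linear program]\label{prop:LP}
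Whether $\cG^\pm$ simulates $\cH$, and whether $\cG^+$ does, can be decided in polynomial time. If a simulation exists, there is one with integer coefficients.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:local}, the unknowns for $c_h$ are the numbers $c_h(g_h(t),s)$ with $t\in I_h$. For each edge $(h,h',i)\in E'$, fix a path $\xi$ that uses it at step $0$. Both $c_h$ and $ic_{h'}$ are supported over the segment $g_\xi([-|S'|^2,|S'|^2+1])$. By \eqref{eq:cut}, so is any $y\geq0$ with $c_h-ic_{h'}=\partial y$. Thus \eqref{eq:sim} is a linear system of polynomial size with coefficients $0,\pm1$. It forces all masses to be equal, and we normalize them to $1$. For $\cG^+$ we add $c_h\geq0$. A feasible system has a rational solution, which can be rescaled.
\end{proof}

\begin{cor}
Under Assumption~\ref{as:main}, the orders $\leq_4,\leq_6,\dots$ coincide and are decidable in polynomial time. If $\cG$ is unambiguous, the same test also decides the quadratic and SOS comparisons of Theorem~\ref{thm:unamb}.
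\end{cor}

\begin{rem}
An integer simulation by $\cG^+$ only uses sums and compositions. It is therefore valid for invertible nonlinear dynamics, with any template closed under addition and under composition with the dynamics and their inverses. By Theorem~\ref{thm:unamb}, when $\cG$ is unambiguous, an ordering for quadratic functions and linear systems extends to all these settings. \hfill$\triangle$
\end{rem}

\section{Completeness of the Lifts}\label{sec:complete}

Counterexamples made of matrices that move blocks of coordinates along a labeled graph go back to \cite{JAPR,PJ}. In our construction the blocks also carry linear relations between point evaluations of forms. We first turn this idea into a general lemma, and then apply it once for each theorem.

\subsection{From flows to counterexamples}

Fix $k\geq1$. By a \emph{measure} on a Euclidean space we mean a finite sum $\mu=\sum m_x\delta_x$ with weights $m_x\geq0$ and vectors $x\neq0$, where $\delta_{\lambda x}$ is identified with $\lambda^{2k}\delta_x$. It acts on forms of degree $2k$ by $\mu(W)=\sum m_xW(x)$. Its \emph{mass} is $\mu(|\cdot|^{2k})$. Two possibly signed measures are \emph{equivalent}, written $\mu\equiv\nu$, if they agree on all forms of degree $2k$.

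\begin{defn}[Networks and flows]
A \emph{network} is a finite acyclic graph without isolated vertices, whose vertices are called \emph{cells} and whose \emph{arcs} are labeled in $\M$, with the following data and properties.
\begin{itemize}[itemsep=0pt]
\item Each cell $\omega$ carries a Euclidean space $L_\omega$, and each arc from $\omega$ to $\omega'$ carries a linear map $C:L_\omega\to L_{\omega'}$ of norm at most $1$.
\item At most one arc of each label enters a cell, and at most one leaves it.
\item In each source and each sink, finitely many lines are \emph{marked}.
\end{itemize}
A vector $x$ is \emph{lossless} for an arc if $|Cx|=|x|$. Assign to each arc, and to each edge of $\cG$ with the same label, a measure on lossless vectors. Let $\out(\omega,s)$ be the sum of these measures over the arcs leaving $\omega$ and the edges leaving $s$. Let $\inn(\omega,s)$ be the sum of their images under the maps $C$, over the arcs entering $\omega$ and the edges entering $s$. The sums over $s$ are written $\out(\omega)$ and $\inn(\omega)$. The assignment is a \emph{$\cG$-flow} if:
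\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every cell other than a source or a sink is \emph{balanced}, that is, $\inn(\omega,s)\equiv\out(\omega,s)$ for all $s$;
\item $\out(\omega)$ at each source, and $\inn(\omega)$ at each sink, is equivalent to a measure on the marked lines.
\end{enumerate}
The flow is \emph{exact} if the measures in (b) are themselves carried by the marked lines. We define $\cH$-flows in the same way.
\end{defn}

\begin{lem}[Closing a network]\label{lem:closing}
Suppose that a network has a nonzero exact $\cH$-flow and no nonzero $\cG$-flow. Then some tuple $\cA$ of invertible matrices satisfies
\[
\rho_{2k}(\cG,\cA)<1\leq\rho_{2k}(\cH,\cA).
\]
If all cells have dimension at most $2$, one can also require $\rho^{\sos}_{2k}(\cG,\cA)<1$.
\end{lem}

\begin{proof}
\emph{The system.} List the atoms of the $\cH$-flow at the sources. Atom $\alpha$ has a cell $\omega_\alpha$, a node $h_\alpha$, a unit vector $u_\alpha$ and a mass $m_\alpha>0$. List the atoms $(\omega_\beta,h_\beta,v_\beta,m_\beta)$ at the sinks likewise. By balance and acyclicity, both lists have the same total mass $m>0$.

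For each pair $(\beta,\alpha)$, choose a path of $\cH$ from $h_\beta$ to $h_\alpha$, with label $q_{\beta\alpha}p_{\beta\alpha}$. By Lemma~\ref{lem:forced}, for some $n\geq1$ we can take the $q_{\beta\alpha}$ distinct and of length $n$, and the $p_{\beta\alpha}$ with distinct suffixes of length $n$. At each sink, attach the tree of prefixes of the words $q_{\beta\alpha}$ of its atoms, directed away from the sink. At each source, attach the tree of suffixes of the words $p_{\beta\alpha}$ of its atoms, directed towards the source. Identify the leaves $q_{\beta\alpha}$ and $p_{\beta\alpha}$. The resulting cell carries $\R$. It is entered by $x\mapsto v_\beta^\top x$ and left by $x\mapsto xu_\alpha$. All other cells of a tree carry a copy of the space at its root, and all other new arcs carry the identity.

Each cell still has at most one incoming and one outgoing arc of each label. Let $A_i$ be the operator on $\bigoplus_\omega L_\omega$ whose nonzero blocks are the maps on the arcs labeled $i$.

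\emph{The bound for $\cH$.} For each pair, send the mass $m_\beta m_\alpha/m$ along the chosen path, first on $v_\beta$ and then on $u_\alpha$. The extended $\cH$-flow is balanced at every cell. Let $W_h$ be positive definite forms with $W_{h'}\circ A_i\leq r^{2k}W_h$ on the edges of $\cH$. Integrate these inequalities against the flow and add them. By balance we get $\Sigma\leq r^{2k}\Sigma$, where $\Sigma=\sum_{\omega,h}\out(\omega,h)(W_h)>0$. Hence $r\geq1$.

\emph{The bound for $\cG$.} Consider an assignment for $\cG$ that is balanced at every cell of the enlarged graph. Its restriction to the original network is a $\cG$-flow. Indeed, (b) follows by adding the balance relations over each tree, since the only lossless vectors for $v_\beta^\top$ are the multiples of $v_\beta$. So this restriction is zero. Then no mass enters the trees, and the whole assignment is zero.

On the space of families $(V_{\omega,s})$ of forms of degree $2k$ on the $L_\omega$, consider the linear functionals
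\begin{equation}\label{eq:functional}
V~\mapsto~V_{\omega,a}(x)-V_{\omega',b}(Cx),
\end{equation}
for all arcs $\omega\to\omega'$, all edges $(a,b,i)\in E$ with the same label, and all lossless unit vectors $x$. They form a compact set, and we have just shown that its convex hull does not contain $0$. So some family $V$ makes all of them positive.

Add $K|x|^{2k}$ to every $V_{\omega,s}$. This adds $K(|x|^{2k}-|Cx|^{2k})$ to \eqref{eq:functional}, and this term is positive unless $x$ is lossless. By compactness, for $K$ large, \eqref{eq:functional} is positive for \emph{all} unit vectors $x$, and all $V_{\omega,s}$ are positive definite. Put $V_s(x):=\sum_\omega V_{\omega,s}(x_\omega)$. For some $r<1$, each form $r^{2k}V_a-V_b\circ A_i$ is then a sum, over all cells $\omega$, of positive definite forms in $x_\omega$.

Nonnegative forms in at most two variables are SOS. So if the cells have dimension at most $2$, these forms and the $V_s$ are SOS forms plus a positive multiple of $\sum_jx_j^{2k}$. By Lemma~\ref{lem:interior}, they lie in the interior of the SOS cone.

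\emph{Invertibility.} Replace $A_i$ by $A_i+\eta K_i$, where $K_i$ maps $\ker A_i$ isomorphically onto $(\operatorname{im}A_i)^\perp$ and vanishes on $(\ker A_i)^\perp$. The new matrices are invertible for $\eta>0$. Lossless vectors are orthogonal to $\ker A_i$, so the argument for $\cH$ is unchanged. The conditions obtained for $\cG$ are open, so they persist for small $\eta$.
\end{proof}

\subsection{Forms of degree at least four}

Let $k\geq2$. The \emph{cube} is the set of vectors $(1,b)\in\R^{2k+2}$ with $b\in\{0,1\}^{2k+1}$. A vertex is \emph{even} or \emph{odd} according to the parity of $\sum_jb_j$. We use three properties.
\begin{enumerate}[label=(C\arabic*)]
\item The lines through the vertices form the common zero set of the quadratic forms $x_j(x_j-x_0)$.
\item The signed measure $R:=\sum_{z\text{ even}}\delta_z-\sum_{z\text{ odd}}\delta_z$ is equivalent to $0$. Its multiples are the only signed measures on the cube with this property. Indeed, the forms of degree $2k$ restrict exactly to the multilinear polynomials in $b$ without the monomial $b_1\cdots b_{2k+1}$.
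\item The odd vertices with $b=\be_1,\be_2$ and the even vertices with $b=\be_3+\be_5,\ \be_4+\be_5$ are linearly independent, and their span contains no other vertex. We call them \emph{ports}.
\end{enumerate}
Property (C2) is a classical Cayley--Bacharach relation; see \cite{Ble} for the use of such relations in the study of nonnegative forms. We change coordinates so that the ports are four of the canonical basis vectors.

\paragraph{The network.} Fix a finite list $\Xi$ of bi-infinite paths of $\cH$, with repetitions allowed, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every edge of $\cH$ is used at step $0$ by at least three members of $\Xi$;
\item for every $h$, two members through $h$ have different labels at step $\delta_h^+$, and two have different labels at step $-\delta_h^--1$.
\end{enumerate}
Let $N\geq2$. Take one copy $\kappa=(\xi,n,j)$ of the cube for each $\xi\in\Xi$, $1\leq n\leq N$ and $j\in\{0,1\}$. The \emph{path} of $\kappa$ is $\xi$ delayed by $n$, with labels $\ell_\kappa(t):=\ell_\xi(t-n)$. The \emph{hub} of $\kappa$ is the pair $(\xi_j,n+j)$. By (i), every hub $(h,n)$ with $1\leq n\leq N+1$ has at least three cubes. We join cubes by directed \emph{links} of two kinds.
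\begin{itemize}[itemsep=0pt]
\item A \emph{transfer link} goes from $(\xi,n,0)$ to $(\xi,n,1)$. It is \emph{active} at all times.
\item The cubes of each hub $(h,n)$ are arranged in one directed cycle of \emph{ring links}. A ring link is \emph{active} on the agreement interval around $n$ of the paths of its two cubes.
\end{itemize}
Each cube has at most two incoming and two outgoing links, and two cubes are joined by at most one link. Give each link $\kappa\to\kappa'$ an odd port of $\kappa$ and an even port of $\kappa'$, using no port twice. The vertices not given to a link are \emph{free}.

The cells are the times $t\in[-T,T]$, with $T>N+|S'|^2+2$. An orthonormal basis of $L_t$ consists of the basis vectors of all the cubes, where the two ports of each link active at time $t$ are identified. For each label $i$ there is an arc from $t$ to $t+1$. It sends every basis vector of every cube $\kappa$ with $\ell_\kappa(t)=i$ to the same basis vector of $\kappa$, and it sends the remaining basis vectors to $0$. If two linked cubes read the same label at step $t$, their link is active at $t$ exactly when it is active at $t+1$. So this map is well defined, merges no basis vectors, and has norm at most $1$. The marked lines are those of the free even vertices at time $-T$ and of the free odd vertices at time $T$.

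Let $\cZ_t\subset L_t$ be the set of vertices of all the cubes. Let $R_\kappa^t$ be the measure $R$ on the cube $\kappa$ in $L_t$.

\begin{lem}\label{lem:cubes}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The lines through $\cZ_t$ form the zero set of a nonnegative form of degree $2k$.
\item A signed measure on $\cZ_t$ that is equivalent to $0$ is a unique linear combination of the $R_\kappa^t$.
\item A lossless free vertex is mapped to the same vertex of the same cube. A lossless port of a link is mapped to a port of the same link.
\end{enumerate}
\end{lem}

\begin{proof}
Two cubes share at most one coordinate. Hence a vertex of one cube projects, on the coordinates of another cube, to a multiple of a port.

(a) Consider the quadratic forms (C1) in the coordinates of each cube, together with the products of two coordinates that do not belong to a common cube. All of them vanish on $\cZ_t$. Conversely, let $x\neq0$ be a common zero. If some nonzero coordinate of $x$ belongs to a single cube, then all its nonzero coordinates belong to that cube, and (C1) applies. Otherwise all nonzero coordinates are shared ports. Two of them would lie in a common cube, in contradiction with (C1) and (C3). So $x$ is a multiple of a port. The sum of the squares of these quadratic forms, multiplied by $|x|^{2k-4}$, is the required form.

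(b) Test the measure on the forms in the coordinates of one cube $\kappa$. By (C2), its weights on the non-port vertices of $\kappa$ are those of a unique multiple of $R_\kappa^t$. Subtract these multiples for all $\kappa$. The remainder is carried by basis vectors and is equivalent to $0$, so it is zero.

(c) A free vertex of $\kappa$ has a nonzero coordinate that belongs to no other cube, by (C3). It is therefore lossless only for the label $\ell_\kappa(t)$. Both claims now follow from the definition of the arcs.
\end{proof}

Part (a) is where degree two is excluded: the zero set of a nonnegative quadratic form is a subspace.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By Proposition~\ref{prop:valid}, it remains to show that (3) implies (1).

\emph{Step 1: an $\cH$-flow.} Move a unit weight on each free even vertex along the path of its cube, from time $-T$ to the time of its hub. Move a unit weight on each free odd vertex in the same way, from the time of its hub to time $T$. Move a unit weight on the port of each transfer link $(\xi,n,0)\to(\xi,n,1)$ during step $n$. At a hub $(h,n)$, the difference $\inn(n,h)-\out(n,h)$ is the sum of the $R_\kappa^n$ over the cubes of the hub, because the ports of the ring links cancel in this sum. At every other node and time strictly between $-T$ and $T$, the difference is zero. By (C2), this is a nonzero exact $\cH$-flow. Statement (3) and Lemma~\ref{lem:closing} then give a nonzero $\cG$-flow, for every $N$.

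\emph{Step 2: the coefficients of a $\cG$-flow.} Let $\inn(-T)$ and $\out(T)$ denote measures on the marked lines that are equivalent to $\out(-T)$ and $\inn(T)$, respectively. If $\inn(t)$ is carried by $\cZ_t$, then so is $\out(t)$, by Lemma~\ref{lem:cubes}(a). Then $\inn(t+1)$ is carried by $\cZ_{t+1}$, by Lemma~\ref{lem:cubes}(c). Hence all measures of the flow are carried by the sets $\cZ_t$. By Lemma~\ref{lem:cubes}(b), there are real numbers $\lambda_\kappa(t,s)$ and $\lambda_\kappa(t)$ such that
\begin{equation}\label{eq:conv}
\inn(t,s)-\out(t,s)=\sum_\kappa\lambda_\kappa(t,s)R_\kappa^t\quad(|t|<T),\qquad
\inn(t)-\out(t)=\sum_\kappa\lambda_\kappa(t)R_\kappa^t\quad(|t|\leq T).
\end{equation}
For $|t|<T$ we have $\lambda_\kappa(t)=\sum_s\lambda_\kappa(t,s)$.

Define the weight of a link as the total weight of its one or two port vectors. From $\out(t)$ to $\inn(t+1)$, the weights of free vertices and of links do not change. From $\inn(t)$ to $\out(t)$, a free even vertex of $\kappa$ loses $\lambda_\kappa(t)$, a free odd vertex gains $\lambda_\kappa(t)$, and a link $\kappa\to\kappa'$ gains $\lambda_\kappa(t)-\lambda_{\kappa'}(t)$. Every link has weight zero in $\inn(-T)$ and in $\out(T)$.

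\emph{Step 3: the rings.} The gains add up to zero around a ring, and weights are nonnegative. So every ring link has weight zero in every measure of the flow. Compare the coefficients of its ports in \eqref{eq:conv}. We get $\lambda_\kappa(t,s)=\lambda_{\kappa'}(t,s)$, and both numbers vanish if the link is not active at $t$. The same holds for $\lambda_\kappa(t)$ and $\lambda_{\kappa'}(t)$.

Thus the coefficients depend only on the hub, and we write them $\lambda_{h,n}(t,s)$ and $\lambda_{h,n}(t)$. They vanish unless the whole ring is active at $t$. For $n\leq N$, this requires $t-n\in I_h$, by (ii). For these $n$, define
\[
c_{h,n}:=\sum_{t\in I_h}\sum_{s\in S}\lambda_{h,n}(n+t,s)\,[g_h(t),s].
\]

\emph{Step 4: the transfer links.} Let $(h,h',i)\in E'$ be used by $\xi\in\Xi$ at step $0$, and let $n\leq N-1$. Let $y(g_\xi(t),e)\geq0$ be the weight of the link $(\xi,n,0)\to(\xi,n,1)$ in the measure of the edge $e$ at step $n+t$. By losslessness, it vanishes unless $e$ has the label $\ell_\xi(t)$. It also vanishes at the first and the last step of the network, because $\lambda_{h,n}(\pm T)=\lambda_{h',n+1}(\pm T)=0$. The coefficient of the port of this link in \eqref{eq:conv} now reads $c_{h,n}-i\,c_{h',n+1}=\partial y$. Hence
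\begin{equation}\label{eq:layered}
c_{h,n}~\succeq~i\,c_{h',n+1}.
\end{equation}

\emph{Step 5: normalization.} For $n\leq N+1$, the number $m_{h,n}:=\sum_t\lambda_{h,n}(t)$ is the weight in $\inn(-T)$ of each free even vertex of the hub. So these numbers are nonnegative and not all zero. We scale the flow so that the largest is $1$. Transfer links start and end with weight zero, so $m_{h,n}=m_{h',n+1}$ along every edge of $\cH$. Hence $\max_hm_{h,n}=1$ for every $n$. For $n\leq N$, the number $m_{h,n}$ is the mass of $c_{h,n}$.

Take a free even vertex and a free odd vertex of one cube. Their weights in $\inn(t)$, and in $\out(t)$, always add up to $m_{h,n}\leq1$. The coefficient of the even vertex in \eqref{eq:conv} then gives $|\lambda_{h,n}(t,s)|\leq1$.

\emph{Step 6: averaging.} Let $\bar c_h$ and $\hat c_h$ be the averages of $c_{h,n}$ over $1\leq n\leq N-1$ and over $2\leq n\leq N$. By \eqref{eq:layered}, $\bar c_h\succeq i\,\hat c_{h'}$ on every edge of $\cH$. These combinations are bounded, they are supported on the fixed finite sets $g_h(I_h)\times S$, and $\bar c_h-\hat c_h\to0$ as $N\to\infty$. On such supports the relation $\succeq$ defines a polyhedral cone, as in the proof of Proposition~\ref{prop:LP}, so it is closed. Any limit point $(c_h)$ of $(\bar c_h)$ therefore satisfies \eqref{eq:sim}. Its masses are equal and add up to at least $1$, so it is a simulation by $\cG^\pm$.
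\end{proof}

\subsection{Unambiguous graphs}

We now assume that $\cG$ is unambiguous. We show that, along suitable switching sequences, the paths of $\cG$ split into disjoint channels. The way in which these channels meet yields either a simulation or a counterexample.

For a word $w$, let $B_w$ be the $S\times S$ matrix that counts the paths of $\cG$ labeled $w$. It is a nonzero $0/1$ matrix, and $B_{ww'}=B_wB_{w'}$. For a path $p$ of $\cH$, we write $B_p$ for the matrix of its label. Let $d\geq1$ be the least rank of a matrix $B_w$, and fix $o\in S'$. Some nonempty closed path at $o$ has a label that contains a word of rank $d$. A suitable power $\zeta$ of this path has an idempotent matrix $D:=B_\zeta$, of rank $d$. Put $\Gamma:=\{s\mid D(s,s)=1\}$, so that $|\Gamma|=\operatorname{tr}D=d$. The next lemma is standard in the theory of unambiguous monoids of relations \cite[Chapter 9]{BPR}.

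\begin{lem}\label{lem:perm}
Every path of $\cG$ with the label of $\zeta\zeta$ has its midpoint in $\Gamma$. For every closed path $p$ at $o$, the $\Gamma\times\Gamma$ block of $DB_pD$ is the matrix of a permutation $\gamma\mapsto\gamma\sigma_p$. For the empty path, this permutation is the identity.
\end{lem}

\begin{proof}
If $D(a,b)=1$, then $D^3=D$ gives $s,s'$ with $D(a,s)=D(s,s')=D(s',b)=1$. Both $s$ and $s'$ contribute to $D^2(a,b)=1$, so $s=s'\in\Gamma$. This proves the first claim. It also shows that $D=PQ$, where $P$ and $Q$ consist of the columns and of the rows of $D$ indexed by $\Gamma$.

The block in question is $QB_pP$. It is invertible, because $DB_pD=P(QB_pP)Q$ has rank at least $d$. These blocks are closed under products, since $(QB_pP)(QB_qP)=QB_{p\zeta q}P$. They thus form a finite group of $0/1$ matrices, which must be permutation matrices. The block of $D$ has a unit diagonal, so it is the identity.
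\end{proof}

A \emph{standard path} through $h$ is a path $\xi=\cdots\zeta\zeta\,p\,q\,\zeta\zeta\cdots$ of $\cH$, given with this decomposition. Here $p$ leads from $o$ to $h$, $q$ leads from $h$ to $o$, and time $0$ lies between them. We call $p$ its \emph{past} and $q$ its \emph{future}. They can be chosen independently.

A \emph{channel} of $\xi$ is a bi-infinite path of $\cG$ with the labels of $\xi$. By Lemma~\ref{lem:perm}, a channel is at the same node $\gamma\in\Gamma$ between any two consecutive copies of $\zeta$ in the left tail. We call $\gamma$ its \emph{origin}. In the right tail it is likewise at $\gamma\sigma_{pq}$. By unambiguity there is exactly one channel with each origin. Distinct channels are \emph{disjoint}, meaning that they are never at the same node at the same time. Otherwise we could splice them and join one origin to two different right ends.

\begin{defn}[Good nodes]
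Let $\xi,\xi'$ be standard paths through the same node, and let $J$ be their agreement interval around $0$. A channel $\pi$ of $\xi$ \emph{meets} $\xi'$ if $\pi_t=\pi'_t$ for some $t\in J$ and some channel $\pi'$ of $\xi'$. A node $\gamma\in\Gamma$ is \emph{good} if, for all such $\xi$ and $\xi'$, the channel of $\xi$ with origin $\gamma$ meets $\xi'$. A pair $(\xi,\xi')$ for which this fails is a \emph{witness} against $\gamma$. A channel is \emph{good} if its origin is good.
\end{defn}

For a witness, $J$ is finite. Otherwise, far out in a tail of $\xi$, the $d$ disjoint channels of $\xi'$ would occupy all of $\Gamma$ between two copies of $\zeta$, and every channel of $\xi$ would meet $\xi'$.

The set of good nodes is invariant under each permutation $\sigma_{p_0}$. Indeed, take a witness against $\gamma\sigma_{p_0}$, and replace the past $p$ of $\xi$ by $p_0\zeta^Lp$. For $L$ large, $J$ is unchanged, and on $J$ the new channel with origin $\gamma$ coincides with the old channel with origin $\gamma\sigma_{p_0}$. So we obtain a witness against $\gamma$.

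\begin{prop}\label{prop:good}
If some node of $\Gamma$ is good, then $\cG^+$ simulates $\cH$.
\end{prop}

\begin{proof}
Call $(t,s)$ \emph{reachable} for $\xi'$ if a left-infinite path of $\cG$ with the labels of $\xi'$ ends in $s$ at time $t$. Define \emph{coreachable} in the same way with right-infinite paths. The pair lies on a channel of $\xi'$ exactly when it has both properties. If $\xi'$ goes through $h$ and $t\in I_h$, then reachability depends only on the past of $\xi'$, and coreachability only on its future. Call $(t,s)$ an \emph{anchor} of $h$ if $t\in I_h$ and $(t,s)$ lies on a channel of every standard path through $h$.

\emph{Every good channel contains an anchor.} Let $\pi$ be a good channel of a standard path $\xi$ through $h$. For a standard path $\xi'$ through $h$, with past $p'$ and future $q'$, let $U(p')$ be the set of $t\in I_h$ such that $(t,\pi_t)$ is reachable for $\xi'$. Let $U^*(q')$ be the corresponding set for coreachability. The first set is closed upwards in $I_h$, and the second downwards.

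The channel $\pi$ meets $\xi'$ at some time $t_0$ of the agreement interval $J\supseteq I_h$. Then $(t,\pi_t)$ is reachable for all $t\geq t_0$ in $J$, and coreachable for all $t\leq t_0$ in $J$. If we choose a future whose label at step $\delta_h^+$ differs from that of $\xi$, then $t_0\leq\delta_h^+$. Hence $\delta_h^+\in U(p')$ for every $p'$. By symmetry, $-\delta_h^-\in U^*(q')$ for every $q'$. For arbitrary $p'$ and $q'$, the point of $I_h$ closest to $t_0$ therefore lies in $U(p')\cap U^*(q')$. It follows that $t:=\max_{p'}\min U(p')$ lies in all these sets, and $(t,\pi_t)$ is an anchor.

\emph{The combinations.} Call an anchor \emph{final} if no path of $\cG$ with the labels forced by $h$ leads from it to a later anchor. By splicing and disjointness, two anchors joined by such a path lie on the same channel, for every standard path through $h$. So the last anchor of a channel is its only final anchor.

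Whether the channel through a given anchor is good does not depend on the standard path. Indeed, by splicing at the anchor, a change of future preserves the origin of this channel, and a change of past preserves its right end. The claim then follows from the invariance of the good nodes.

Let $c_h$ be the sum of the symbols $[g_h(t),s]$ over the final anchors $(t,s)$ of $h$ that lie on good channels. For every standard path through $h$, it has exactly one term on each good channel.

\emph{The inequalities.} Let $(h,h',i)\in E'$, and let $\xi$ be a standard path that uses this edge at step $0$. Shifted by one step, $\xi$ is a standard path through $h'$ with the same channels and origins. On a good channel $\pi$, let $(t,\pi_t)$ and $(t',\pi_{t'+1})$ be the final anchors of $h$ and of $h'$.

Suppose that $t>t'+1$. Then $t-1\in I_{h'}$ by Lemma~\ref{lem:forced}. The pair $(t-1,\pi_t)$ is reachable for every past of $h'$, since it comes after an anchor of $h'$. It is coreachable for every future of $h'$, since $(t,\pi_t)$ is an anchor of $h$ and that future can be preceded by the edge $(h,h',i)$. So it is a later anchor of $h'$ on $\pi$, a contradiction.

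Thus $t\leq t'+1$, and the edges of $\pi$ give
\[
[g_h(t),\pi_t]~\succeq~[g_\xi(t'+1),\pi_{t'+1}]~=~i\,[g_{h'}(t'),\pi_{t'+1}].
\]
Summing over the good channels yields $c_h\succeq ic_{h'}$.
\end{proof}

\begin{prop}\label{prop:bad}
If no node of $\Gamma$ is good, then for every $k\geq1$ some tuple $\cA$ of invertible matrices satisfies $\rho_{2k}^{\sos}(\cG,\cA)<1\leq\rho_{2k}(\cH,\cA)$.
\end{prop}

\begin{proof}
\emph{Step 1: a relation in the plane.} For $0\leq\alpha\leq k$, let $u_\alpha$ and $v_\alpha$ be the unit vectors of $\R^2$ at the angles $\alpha\pi/(k+1)$ and $(\alpha+\frac12)\pi/(k+1)$. On the unit circle, a binary form $W$ of degree $2k$ is a trigonometric polynomial of degree at most $k$ in twice the angle. Hence
\begin{equation}\label{eq:plane}
\textstyle\sum_\alpha W(u_\alpha)=\sum_\alpha W(v_\alpha).
\end{equation}
Let $\varphi$ be the form of degree $k$ that equals $1$ at $u_0$ and vanishes at $u_1,\dots,u_k$. Define $\psi$ in the same way from the $v_\alpha$. Neither form has any other root line, so they are linearly independent. Applying \eqref{eq:plane} to $\varphi\psi$ and to $\varphi^2$ shows that $\tau:=\psi(u_0)=\varphi(v_0)$ satisfies $0<\tau^2<1$. The forms $\varphi':=\psi-\tau\varphi$ and $\psi':=\varphi-\tau\psi$ are therefore another basis of the span of $\varphi$ and $\psi$, and
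\[
\varphi'(u_0)=\psi'(v_0)=0,\qquad\varphi'(v_0)=\psi'(u_0)=1-\tau^2 .
\]

\emph{Step 2: the network.} Write $\Gamma=\{\gamma_1,\dots,\gamma_d\}$. For $j=1,\dots,d$ in turn, choose a witness $(\xi^j,\xi'^j)$ against the node $\gamma_j\sigma_{p_1q_1}\cdots\sigma_{p_{j-1}q_{j-1}}$. Here $(p_j,q_j)$ and $(p'_j,q'_j)$ denote the pasts and futures of $\xi^j$ and $\xi'^j$, and $J_j$ is their agreement interval. Take $L$ so large that each $J_j$, extended by one step on both sides, lies within the parts $\zeta^{L-1}p_jq_j\zeta^{L-1}$ and $\zeta^{L-1}p'_jq'_j\zeta^{L-1}$ of the two paths.

The \emph{main track} is the path
\[
\zeta\,(\zeta^Lp_1q_1\zeta^L)\cdots(\zeta^Lp_dq_d\zeta^L)\,\zeta
\]
of $\cH$, and its $d$ bracketed parts are the \emph{blocks}. The $j$-th \emph{side track} is $\zeta^{L+1}p'_jq'_j\zeta^{L+1}$. Each track gives a chain of cells, one for each time, whose arcs have the labels of the track. Identify the $j$-th block with the $j$-th side track along $J_j$, and call the common part the $j$-th \emph{trunk}. By the maximality of $J_j$, the two arcs that enter a trunk have different labels, and so do the two arcs that leave it.

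The cells of the side tracks, trunks included, carry $\R^2$. The other cells carry $\R$. The main track enters each trunk by $x\mapsto xu_0$ and leaves it by $x\mapsto v_0^\top x$. All other arcs carry the identity. We mark $\R$ at both ends of the main track, the lines of $u_1,\dots,u_k$ at the side sources, and those of $v_1,\dots,v_k$ at the side sinks.

Send a unit mass along the main track, and $k$ unit masses, on $u_1,\dots,u_k$, along each side track. At time $0$ of a trunk, both tracks are at the same node of $\cH$. There we replace $\sum_{\alpha}\delta_{u_\alpha}$ by $\sum_\alpha\delta_{v_\alpha}$, and $v_0$ continues on the main track. By \eqref{eq:plane}, this is a nonzero exact $\cH$-flow. By Lemma~\ref{lem:closing}, it remains to show that every $\cG$-flow is zero.

\emph{Step 3: mass is conserved along channels.} Fix a $\cG$-flow. Outside the trunks, its masses form an ordinary nonnegative flow along each track, which decomposes into paths of $\cG$. Let $m_j(s)$ be the mass at the node $s$ at the end of block $j$, and $m_0(s)$ the mass at the start of block $1$. By Lemma~\ref{lem:perm}, these functions are supported on $\Gamma$.

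Consider the $j$-th trunk. Let $x_a$ be the mass that enters it from the main track at the node $a$. Let $x'_b$ be the mass that leaves it for the main track from the node $b$. To a measure $\mu$, associate the positive semidefinite bilinear form $(F,F')\mapsto\mu(FF')$ on the span of $\varphi$ and $\psi$, viewed as a $2\times2$ matrix in a fixed basis. We obtain matrices $X_s$ and $X_e$ for the nodes and edges of $\cG$ at each time and step of the trunk; we leave the time implicit. Within the trunk, $X_s$ is the sum of the $X_e$ over the edges that enter $s$, and also over those that leave $s$.

Let $\nu_a$ be the measure that enters the trunk from the side track at $a$. Since $\sum_a\nu_a$ is equivalent to a measure on $u_1,\dots,u_k$, we have $\nu_a(\varphi^2)=0$. Similarly, the measures $\nu'_b$ that leave for the side track satisfy $\nu'_b(\psi^2)=0$. At the first and at the last time of the trunk, respectively, we thus have
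\begin{equation}\label{eq:ends}
\begin{aligned}
X_a(F,\varphi)&=x_aF(u_0),&\qquad X_a(\varphi',\varphi')&=\nu_a(\varphi'^2),\\
X_b(\psi,F)&=x'_bF(v_0),&\qquad X_b(\psi',\psi')&=\nu'_b(\psi'^2).
\end{aligned}
\end{equation}

Let $\theta$ be a path of $\cG$ across the trunk, with nodes $a_0,\dots,a_n$ and edges $e_1,\dots,e_n$. Writing $\dagger$ for the pseudo-inverse, set
\[
X_\theta:=X_{e_n}X_{a_{n-1}}^\dagger X_{e_{n-1}}\cdots X_{a_1}^\dagger X_{e_1},\qquad y_\theta:=\psi^\top X_\theta\,\varphi,
\]
with $X_\theta:=X_{a_0}$ if $n=0$. For an edge $e$ incident to $s$, the range of $X_e$ lies in that of $X_s$, so $X_sX_s^\dagger X_e=X_eX_s^\dagger X_s=X_e$. Sum over the last edges one at a time, and then over the first edges. This shows that the $X_\theta$ of the paths through a given edge or node add up to the matrix of that edge or node. By \eqref{eq:ends},
\begin{equation}\label{eq:marg}
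\sum_{\theta\text{ from }a}y_\theta=\tau x_a,\qquad\sum_{\theta\text{ through }e}y_\theta=X_e(\psi,\varphi),\qquad\sum_{\theta\text{ to }b}y_\theta=\tau x'_b .
\end{equation}

If $x_{a_0}=0$, then $X_{a_0}\varphi=0$, hence $X_\theta\varphi=0$ and $y_\theta=0$. In the same way, $y_\theta=0$ if $x'_{a_n}=0$. So if $y_\theta\neq0$, the path $\theta$ extends along the main track to a path across the block from $\Gamma$ to $\Gamma$. It is then part of a channel of $\xi^j$. Channels are disjoint, so each sum in \eqref{eq:marg} has at most one nonzero term. Therefore $x$ and $x'$ vanish off the channels. For a channel that crosses the trunk from $a$ to $b$, we get $x_a=x'_b$, and $X_e(\psi,\varphi)=\tau x_a$ on each of its edges in the trunk.

By splicing, any path from $\Gamma$ at the start of the block to this node $a$ belongs to the same channel. So does any path from $b$ to $\Gamma$ at the end of the block. If the channel has origin $\gamma$, we conclude that
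\begin{equation}\label{eq:conserved}
m_{j-1}(\gamma)=x_a=x'_b=m_j(\gamma\sigma_{p_jq_j}).
\end{equation}

\emph{Step 4: a channel with positive mass meets $\xi'^j$.} Suppose that $x_a=x'_b>0$. By \eqref{eq:ends}, $X_a(\psi',\varphi)$ and $X_b(\psi,\varphi')$ are nonzero. Hence $X_a(\psi',\psi')>0$ and $X_b(\varphi',\varphi')>0$.

Let $s$ be the first node of the channel in the trunk with $X_s(\varphi',\varphi')>0$. We claim that $X_s(\psi',\psi')>0$ as well. This is known if $s$ occurs at the first time of the trunk. Otherwise the preceding edge $e$ of the channel has $X_e(\varphi',\varphi')=0$, while $X_e\neq0$ by Step~3. Since $\varphi',\psi'$ is a basis, $X_s(\psi',\psi')\geq X_e(\psi',\psi')>0$.

The numbers $X_e(\varphi',\varphi')$ form a nonnegative flow in the trunk. Following it backwards from $s$, we reach by \eqref{eq:ends} a node $a'$ with $\nu_{a'}\neq0$. From there we follow the masses back to the source of the side track. Following the numbers $X_e(\psi',\psi')$ forwards, we reach the sink of the side track in the same way. We obtain a path of $\cG$ through $s$ that reads the whole side track. By Lemma~\ref{lem:perm}, it agrees with a channel of $\xi'^j$ outside the first and the last copy of $\zeta$. So the channel meets $\xi'^j$.

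\emph{Step 5: conclusion.} By \eqref{eq:conserved}, the mass $m_0(\gamma_j)$ arrives in block $j$ on a channel that does not meet $\xi'^j$. By Step~4 it is zero. Hence $m_0=0$, and the main track carries no mass outside the trunks. The total measure on a side track is then equivalent both to a measure on $u_1,\dots,u_k$ and to a measure on $v_1,\dots,v_k$. Evaluating at $\varphi^2$ shows that the latter is zero. So the flow is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unamb}]
By Proposition~\ref{prop:valid}, (1) implies the other statements. If (1) fails, no node is good, by Proposition~\ref{prop:good}. Proposition~\ref{prop:bad} then gives invertible matrices with
\[
\rho_{2k}(\cG,\cA)\leq\rho^{\sos}_{2k}(\cG,\cA)<1\leq\rho_{2k}(\cH,\cA)\leq\rho^{\sos}_{2k}(\cH,\cA).
\]
So (3) and (4) fail, and hence so does (2). The same proposition with $k=1$ shows that (5) fails.
\end{proof}

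\begin{exmp}[The De Bruijn hierarchy is strict in every degree]
Let $\cH$ and $\cG$ be the De Bruijn graphs whose nodes record the last $l$ and the last $l+1$ labels. Here $d=1$. Take two standard paths through one node of $\cH$ whose labels differ at the steps $-l-1$ and $0$. Their agreement interval is $[-l,0]$. At each of its times, the node of $\cG$ still records step $-l-1$, so the two channels do not meet. By Proposition~\ref{prop:bad}, for all $l$ and $k$ there are invertible matrices with $\rho_{2k}^{\sos}(\cG,\cA)<\rho_{2k}(\cH,\cA)$. \hfill$\triangle$
\end{exmp}

\section{Two Examples with Ambiguous Graphs}\label{sec:examples}

Both examples encode an interpolation problem in a pair of graphs on two modes. Let $\Lambda$ be a finite partially ordered set, with a map $r:\Lambda\to\{1,2,3\}$ such that $x>y$ implies $r(x)<r(y)$. Let $s^1,s^2,t^1,t^2\in\Lambda^N$ be tuples indexed by $\Z_N$. Assume that, for all $\alpha,\beta\in\{1,2\}$, each entry of $s^\alpha$ is greater than or equal to some entry of $t^\beta$. A family $(F_x)_{x\in\Lambda}$ of numbers or forms is \emph{monotone} if $x\geq y$ implies $F_x\geq F_y$. An \emph{interpolant} for it is a number or form $W$ such that
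\begin{equation}\label{eq:interp}
\sum_nF_{t^\beta_n}~\leq~W~\leq~\sum_nF_{s^\alpha_n}\qquad\text{for all }\alpha,\beta\in\{1,2\}.
\end{equation}

Call the four words $\alpha11\beta$ \emph{special}. The graph $\cH$ has nodes $o,h_1,h_2,h_3$ and edges
\[
(o,h_1,\alpha),\qquad(h_1,h_2,1),\qquad(h_2,h_3,1),\qquad(h_3,o,\beta).
\]
For each non-special word of length $4$, we add a closed path at $o$ with that label, on new nodes. The graph $\cG$ has nodes $\Z_N\cup(\Lambda\times\{1,2,3\})$ and edges
\[
\big(n,(s_n^\alpha,1),\alpha\big),\qquad\big((x,j),(y,j+1),1\big)\ \text{ for }x\geq y,\qquad\big((t_n^\beta,3),n,\beta\big).
\]
For each $n$ and each non-special word of length $4$, we add a path from $n$ to $n+1$ with that label, on new nodes. Every word of length $4$ leads from $o$ to $o$ in $\cH$, and from any node of $\Z_N$ back to $\Z_N$ in $\cG$. So Assumption~\ref{as:main} holds.

\begin{lem}\label{lem:interp}
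\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If every monotone family of forms of degree $2k$ has an interpolant of degree $2k$, then $\cG\leq_{2k}\cH$.
\item If $\cG^\pm$ simulates $\cH$, there are real numbers $\lambda_x$ such that $\sum_x\lambda_xF_x$ is an interpolant for every monotone family of numbers. If $\cG^+$ simulates $\cH$, the $\lambda_x$ can be taken nonnegative.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $V$ be admissible for $\cG$. The forms $F_x:=V_{(x,r(x))}\circ A_1^{r(x)-1}$ are monotone. They satisfy $V_n\geq F_{s_n^\alpha}\circ A_\alpha$ and $F_{t_n^\beta}\geq V_n\circ A_\beta A_1^2$. Let $W$ be an interpolant, and put $W_o:=\sum_nV_n$ and $W_{h_j}:=W\circ A_1^{1-j}$. These forms are positive definite and satisfy the inequalities between $o,h_1,h_2,h_3$. For a non-special word $w$ we have $W_o\geq W_o\circ A_w$. It remains to give each inner node of its closed path the form $W_o\circ A_{w'}$, where $w'$ is the part of $w$ still to be read.

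(b) We have $I_o=\{0\}$, so $c_o$ is supported on $\{\varepsilon\}\times S$ by Lemma~\ref{lem:local}. For every word $w$ of length $4$, $c_o-wc_o=\partial y$ for some $y\geq0$. By \eqref{eq:cut}, $y$ is a conic combination of paths of $\cG$ labeled $w$, whose first nodes and last nodes are both distributed as $c_o$. So every node in the support of $c_o$ has incoming and outgoing edges of both labels, and thus lies in $\Z_N$. The word $2222$ shows that $c_o$ is constant on $\Z_N$. We scale it to $c_o=\sum_n[\varepsilon,n]$.

Now $c_o\succeq\alpha\,c_{h_1}\succeq\alpha11\beta\,c_o$. The two corresponding functions $y$ add up to a conic combination of paths from $\Z_N$ to $\Z_N$ labeled $\alpha11\beta$. These paths run through $\Lambda\times\{1,2,3\}$. Since $I_{h_1}=[0,2]$, it follows that $c_{h_1}$ only involves symbols $[1^{j-1},(x,j)]$. Let $\lambda_x$ be the sum of their coefficients over $j$. Given monotone numbers $F_x$, substitute $F_{s_n^\alpha}$ for $[\varepsilon,n]$, $F_x$ for $[\alpha1^{j-1},(x,j)]$, and $F_{t_n^\beta}$ for $[\alpha11\beta,n]$. These values do not increase along the paths, which gives \eqref{eq:interp}.
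\end{proof}

\begin{exmp}[Subtraction is needed]\label{ex:sub}
Let $\Lambda=\{a_1,a_2,m,b_1,b_2\}$, ordered by $a_i>m>b_j$. Take $s^\alpha=(a_1,a_2,b_\alpha)$ and $t^\beta=(a_\beta,b_1,b_2)$. For every monotone family,
\[
W=F_{a_1}+F_{a_2}+F_{b_1}+F_{b_2}-F_m
\]
is an interpolant. Hence $\cG\leq_{2k}\cH$ for all $k\geq1$.

Let $\sum_x\lambda_xF_x$ be any linear interpolant. Taking for $F$ the indicator of $a_i$ gives $\lambda_{a_i}\geq1$. Taking minus the indicator of $b_j$ gives $\lambda_{b_j}\geq1$. Taking $F=1$ gives $\sum_x\lambda_x=3$. So $\lambda_m\leq-1$, and $\cG^+$ does not simulate $\cH$. Thus Theorem~\ref{thm:unamb} fails without unambiguity, in every degree. \hfill$\triangle$
\end{exmp}

The matrix inequality in the next example is borrowed from quantum measurement theory. There it expresses that two sufficiently noisy binary measurements can be performed jointly, and it is tied to Tsirelson's bound \cite{WPF,BGGK}.

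\begin{exmp}[Quadratic functions are exceptional]\label{ex:quad}
Let $\Lambda=\{a,m_1,m_2,b\}$, ordered by $a>m_j>b$. Take $N=9$, and choose the tuples so that \eqref{eq:interp} reads
\[
4F_{m_1}+4F_{m_2}+F_b\leq W,\qquad4F_a+5F_b\leq W,\qquad W\leq5F_a+4F_{m_j}\quad(j=1,2).
\]
Set $F_a=1$ and $F_b=0$. A linear interpolant would be an affine function $W(F_{m_1},F_{m_2})$ with
\[
W(0,0)+W(1,1)\geq12,\qquad W(1,0)+W(0,1)\leq10,
\]
which is impossible. By Lemma~\ref{lem:interp} and Theorem~\ref{thm:high}, $\cG\leq_{2k}\cH$ fails for every $k\geq2$.

Quadratic forms, however, always have an interpolant. Each bound has nine terms, so after subtracting $F_b$ from all four forms we may assume $F_b=0$. After passing to the quotient by the kernel of $F_a$, we may assume that $F_a$ has the matrix $I$. Let $P_j$ be the matrix of $F_{m_j}$, so that $0\leq P_j\leq I$. Put $X:=P_1+P_2-I$ and $Y:=P_1-P_2$. We need
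\[
4I+4X\leq W,\qquad4I\leq W,\qquad W\leq7I+2X\pm2Y.
\]
Take $W:=4I+2X+2|X|$, where $|X|:=(X^2)^{1/2}$. The lower bounds are clear. For the upper bounds,
\[
(|X|+|Y|)^2\leq2(X^2+Y^2)=(2P_1-I)^2+(2P_2-I)^2\leq2I,
\]
so $2|X|+2|Y|\leq2\sqrt2\,I\leq3I$. Hence $\cG\leq_2\cH$, and Theorem~\ref{thm:high} fails for $k=1$. \hfill$\triangle$
\end{exmp}

In both examples, deleting the nodes of $\cG$ that lie on no cycle makes $\cG$ strongly connected and affects none of the arguments.

\section{Conclusion}

For forms of degree at least four and invertible matrices, every ordering between strongly connected path-complete graphs comes from a linear identity between compositions, and a linear program finds it in polynomial time. When the more conservative graph is unambiguous, the sums and compositions of \cite{DDJ} suffice, once they are combined and chained. They then also settle the comparison of SOS programs with invertible matrices, and of quadratic bounds with arbitrary matrices.

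Our results do not characterize the quadratic or SOS orders when that graph is ambiguous. Example~\ref{ex:quad} shows that, in the quadratic case, nonlinear operations on the Lyapunov functions then come into play. We have also not treated comparisons in a fixed dimension, or the sufficiency of our conditions for singular matrices in degree at least four.

\appendix
\section{Convex Duality: Continuity and Interior Points}\label{sec:app}

\begin{lem}\label{lem:cont}
For a path-complete graph $\cG$, the function $\cA\mapsto\rho_2(\cG,\cA)$ is continuous.
\end{lem}

\begin{proof}
If $r>\rho_2(\cG,\cA)$, the inequalities can be satisfied strictly at rate $r$, so they persist near $\cA$. This gives upper semicontinuity.

Let $0<r<\rho_2(\cG,\cA)$, and write $A_e$ for the matrix of the label of $e$. No positive definite matrices $P_s$ make all $r^2P_a-A_e^\top P_bA_e$ positive definite. By separation, there are matrices $Z_e$, not all zero, such that
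\[
r^2\sum_{e\text{ leaving }s}Z_eZ_e^\top~\leq\sum_{e\text{ entering }s}A_eZ_eZ_e^\top A_e^\top\qquad\text{for all }s .
\]
Let $O_s(Z)$ be the block row of the $Z_e$ over the edges leaving $s$. Let $J_s^\cA(Z)$ be the block row of the $A_eZ_e$ over the edges entering $s$. Recall that $UU^\top\leq VV^\top$ implies $U=VK$ for some $K$ of norm at most $1$ \cite{Dou}. Hence $rO_s(Z)=J^\cA_s(Z)K_s$ with $\|K_s\|\leq1$.

Fix the $K_s$. For any tuple $\cB$, define a linear operator $T_\cB$ on families $Y=(Y_e)$ by $O_s(T_\cB Y)=J_s^\cB(Y)K_s$. Then $T_\cA Z=rZ$. If matrices $P_s$ are feasible for $\cB$ at rate $r'$, then $T_\cB$ has norm at most $r'$ for the norm $(\sum_s\|P_s^{1/2}O_s(Y)\|_F^2)^{1/2}$. So $\rho_2(\cG,\cB)$ is at least the spectral radius of $T_\cB$. This radius is continuous in $\cB$ and is at least $r$ at $\cB=\cA$, which gives lower semicontinuity.
\end{proof}

The last fact is classical; we include a proof for convenience.

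\begin{lem}\label{lem:interior}
The form $\sum_jx_j^{2k}$ lies in the interior of the cone of SOS forms of degree $2k$.
\end{lem}

\begin{proof}
Otherwise some nonzero linear functional $\mu$ is nonnegative on squares and vanishes on every $x_j^{2k}$. By the Cauchy--Schwarz inequality, $\mu(x^{2\alpha})>0$ for some multi-index $\alpha$ of degree $k$. Take such an $\alpha$ with $\sum_j\alpha_j^2$ maximal. It has two nonzero entries, say $\alpha_i$ and $\alpha_j$. Put $\alpha^\pm:=\alpha\pm(\be_i-\be_j)$. Then $\mu(x^{2\alpha})^2\leq\mu(x^{2\alpha^+})\,\mu(x^{2\alpha^-})$, so both factors on the right are positive. One of $\alpha^\pm$ has a larger sum of squares than $\alpha$, a contradiction.
\end{proof}

\end{document}
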